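# Hidden inputs and the stochastic echo state property

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic echo state property asks for a unique causal solution of a state-space system, where causality refers to hidden independent variables that generate the observed input. The law of the input does not determine these variables, and it is asked here whether their choice matters. For stationary representations, a necessary and sufficient condition is found. If the input has finite Kolmogorov–Sinai entropy, then all stationary representations yield the same causal solutions, for every state map. If the entropy is infinite, then for each stationary representation there is a compact system that has the stochastic echo state property for it and loses it for another stationary representation of the same law. A second, finite threshold appears for time-varying representations. The stationary solution of an explosive autoregression with finitely valued, exponentially separated noise is causal for some representation exactly when the noise entropy exceeds the logarithm of the expansion rate. Finally, a solution of a compact system that is unique for every representation is shown to be a function of the input.

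**Keywords:** state-space system, echo state property, causal Bernoulli shift, entropy, random coding, Bernoulli convolution.

## 1. Introduction

A time series model is causal when its present state uses no randomness that has yet to arrive. To make this precise, one has to say what the randomness is. When the driving signal is modelled as filtered noise, the usual choice is that noise. But the noise is not observed, and the law of the signal does not identify it. This paper determines when this ambiguity affects the well-posedness of the model.

Let $\mathcal X$ and $\mathcal U$ be Polish spaces, let $f\colon\mathcal X\times\mathcal U\to\mathcal X$ be a continuous ***state map***, and let $\mathbb Z_-$ be the set of negative integers. The ***echo state property*** [9] requires that $x_t=f(x_{t-1},u_t)$, $t\in\mathbb Z_-$, have exactly one solution for each input sequence. Building on [11], Ortega and Rossmannek [13] developed a stochastic version. Put
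$$\mathcal F(x,u)=\big((f(x_{t-1},u_t))_{t\in\mathbb Z_-},\,u\big).$$
A ***stochastic solution*** for an input law $\Xi$ is a probability measure $\mu$ on $\mathcal X^{\mathbb Z_-}\times\mathcal U^{\mathbb Z_-}$ with second marginal $\Xi$ and $\mathcal F_*\mu=\mu$. To exclude unphysical solutions, they write the input as $U=V(Z)$, with a causal filter $V$ and independent ***hidden inputs*** $Z_t$, and admit only solutions whose past is independent of the future of $Z$. Their stochastic echo state theorem gives existence and uniqueness in this class under a contraction hypothesis.

The filter $V$ is fixed throughout [13]. We ask what happens when it is changed while the input law stays the same. *Can two hidden representations of one input law disagree about the stochastic echo state property?*

Simply delaying the input does not produce a disagreement. The hidden past then contains future inputs, but the state is updated with observed inputs only. Whatever the state knows beyond the observed past must be sustained from time $-\infty$. For a disagreement, the input has to carry a concealed message that the state can read and that supplies the means of reading the next message.

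Our main result (Theorem 3.1) shows that, among stationary representations, this is possible *if and only if the input has infinite entropy*. The theorem covers every causal Bernoulli shift, and its finite entropy half assumes neither contractivity nor compactness. For time-varying representations, finite entropy can suffice, and Theorem 3.5 finds the exact amount needed by an explosive autoregression. Proposition 3.7 concerns the purely probabilistic dependences emphasized in [13]. It shows that a solution which is not a function of the input always loses its uniqueness under some change of representation.

Some instances of dependence on the representation are known. A noncausal Gaussian autoregression is causal for a different white noise [3]. Doukhan and Truquet [4] show that functional dependence coefficients are attached to a representation and not to the law of a process. The sequel [14] to [13] defines causality through the observed input alone, and Theorem 3.1 identifies the inputs for which that definition agrees with the hidden one for all stationary representations. Our question is also related to the exchange of intersections and suprema of $\sigma$-algebras in filtering [2, 7, 15]. Lemma 4.1 is a variant of Pinsker's formula [16], and entropy has been used for related stability questions in [15]. To our knowledge, neither the equivalence in Theorem 3.1 nor the threshold in Theorem 3.5 has appeared before.

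Section 2 fixes the terminology, and Section 3 states the results with remarks and examples. The two theorems are proved in Sections 4 and 5. Section 6 lists what remains open, and two appendices contain supplementary proofs.

## 2. Preliminaries

Section 2.1 defines the representations and the notions of causality that we compare. Section 2.2 collects the facts about entropy that we use. For a process $Y$ and a set of times $I$, we write $Y_I=(Y_t)_{t\in I}$, with the abbreviations $Y_{\le t}$ and $Y_{>t}$. All $\sigma$-algebras are understood modulo null sets.

### 2.1 Sources and causal solutions

**Definition 2.1.** A ***source*** of $\Xi$ is a pair $\mathsf S=(V,\Theta)$. Here $\Theta$ is a product probability measure on $\mathcal Z^{\mathbb Z_-}$ for some Polish space $\mathcal Z$, and $V\colon\mathcal Z^{\mathbb Z_-}\to\mathcal U^{\mathbb Z_-}$ is a Borel map such that $V(z)_t$ depends only on $z_{\le t}$ and $V_*\Theta=\Xi$. The source is ***stationary*** if $V$ is time-invariant and the factors of $\Theta$ are equal. It is ***continuous*** if $V$ is continuous in the product topologies.

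1. A measure is ***$\mathsf S$-causal*** if it is the law of $(X,V(Z))$, where $Z\sim\Theta$ and $(X_{\le t},Z_{\le t})$ is independent of $Z_{>t}$ for all $t$.
2. The law of $(X,U)$ is ***non-anticipative*** if $X_{\le t}$ and $U$ are conditionally independent given $U_{\le t}$ for all $t$.
3. The system has the ***stochastic echo state property for $\mathsf S$*** if it has exactly one $\mathsf S$-causal stochastic solution.

The independence in item 1 is equivalent to the conditional independence of $X_{\le t}$ and $Z$ given $Z_{\le t}$. The laws that have a stationary source are the ***causal Bernoulli shifts***. The $V$-causal measures of [13], where $V$ is continuous, are those that are $(V,\Theta)$-causal for some $\Theta$. Item 2 is the causality used in [14].

A stochastic solution is ***pathwise*** if $X_t=f(X_{t-1},U_t)$ almost surely for all $t$. We prove uniqueness among all stochastic solutions, and every solution that we construct is pathwise. The results therefore hold under either convention. The moment conditions on the states in [13] do not involve the source and are vacuous on compact state spaces, so we omit them.

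**Lemma 2.2.** *A non-anticipative measure with input law $\Xi$ is $\mathsf S$-causal for every source $\mathsf S$ of $\Xi$.*

*Proof.* Couple $X$ and $Z$ conditionally independently given $U=V(Z)$. The conditional law of $X_{\le t}$ given $Z$ is then its conditional law given $U$. This is a function of $U_{\le t}$, and hence of $Z_{\le t}$. ∎

Stationary sources are extended to the time set $\mathbb Z$ without change of notation. We call a process $A$ a ***causal factor*** of $B$ if $A_t=a(B_t,B_{t-1},\dots)$ almost surely, with a Borel map $a$ that does not depend on $t$.

Let $(V,\Theta)$ be stationary and let $q$ be a finitely valued Borel map on $\mathcal U$. By martingale convergence, there are numbers $\eta_j\to0$ such that $q(V(Z)_t)$ equals a function of $Z_{[t-j,t]}$ outside an event of probability at most $\eta_j$. Thus any two processes $Z,\tilde Z$ with law $\Theta$, coupled in any way, satisfy
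$$\mathbb P\big(q(V(Z)_t)\ne q(V(\tilde Z)_t)\big)\le 2\eta_j+\mathbb P\big(Z_{[t-j,t]}\ne\tilde Z_{[t-j,t]}\big).\tag{1}$$

### 2.2 Entropy

For a Polish-valued random variable $A$, let $H(A\mid B)=\sup_qH(q(A)\mid B)\in[0,\infty]$, where $q$ runs over the finitely valued Borel maps. The chain rule and monotonicity under conditioning hold in this generality. If $H(A\mid C)<\infty$, then
$$I(A;B\mid C)=H(A\mid C)-H(A\mid B,C)$$
vanishes exactly when $A$ and $B$ are conditionally independent given $C$. These facts can be found in [16].

For a stationary $U\sim\Xi$, let $h_q$ be the entropy rate of the process $q(U)=(q(U_t))_t$. The ***Kolmogorov–Sinai entropy*** of $\Xi$ is $h(\Xi)=\sup_qh_q$. For iid inputs it equals $H(U_0)$.

## 3. The dependence of echo states on the source

We treat stationary sources in Section 3.1 and arbitrary ones in Section 3.2.

### 3.1 The main result

**Theorem 3.1 (Entropy dichotomy theorem).** *Let $\mathsf S$ be a stationary source of $\Xi$.*

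*(i) If $h(\Xi)<\infty$, then for every state map the $\mathsf S$-causal stochastic solutions are exactly the non-anticipative stochastic solutions for $\Xi$.*

*(ii) If $h(\Xi)=\infty$, then there are a continuous state map on a compact metric space and a stationary source $\mathsf S'$ of $\Xi$ such that the system has exactly one $\mathsf S$-causal stochastic solution and at least two stationary pathwise $\mathsf S'$-causal solutions. If the input is iid and the filter of $\mathsf S$ is the identity, then $\mathsf S'$ can be chosen continuous.*

*In particular, the stochastic echo state property is independent of the stationary source for all systems if and only if $h(\Xi)<\infty$.*

**Remark 3.2.** Part (i) applies to all finite input alphabets. It also applies to real-valued inputs generated from iid noise of finite entropy. For such inputs, uniqueness proved with one convenient stationary source holds for all the others. Part (ii) applies, for example, to every iid input whose distribution is not purely atomic.

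The system constructed for part (ii) is infinite-dimensional. The next example shows the same effect in dimension one, under the hypotheses of [13] and with an arbitrarily small contraction constant.

**Example 3.3 (A contractive system with two causal solutions).** Let $\mathcal X=[-\frac12,\frac12]$, let the input be iid and uniform on $\mathcal U=\mathbb R/\mathbb Z$, and fix $m>16$. Define $g\colon\mathbb R/\mathbb Z\to\mathcal X$ by $g(y)=my$ for $|y|\le\frac1{2m}$, by $g(y)=0$ for $\frac1m\le|y|\le\frac12$, and by linear interpolation in between. Put $f(x,u)=g(x-u)$ and $d(x,x')=|x-x'|^{1/2}$.

The map $g$ is $m$-Lipschitz, and $f(x,U_t)=f(x',U_t)=0$ outside an event of probability at most $4/m$. Hence
$$\mathbb E\,d\big(f(x,U_t),f(x',U_t)\big)\le 4m^{-1/2}\,d(x,x').$$
By [13], the system has the stochastic echo state property for the identity filter. By Lemma 2.2, its solution is causal for every source.

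Now let the $Z_t$ be iid and uniform on $\mathcal X$, and set $U_t=Z_{t-1}-Z_t/m \bmod 1$. The variable $U_t$ is uniform conditionally on $Z_{\ge t}$, which determines $U_{>t}$. So this is a continuous stationary source of the same input law. Since $f(Z_{t-1},U_t)=Z_t$, the process $X=Z$ is a causal solution for this source. It differs from the first solution, because $X_{t-1}$ predicts $U_t$ to within $\frac1{2m}$.

**Example 3.4 (The hidden inputs must be identically distributed).** This is a variation on Blackwell's example [2]. Let $f(x,u)=xu$ and $V(z)_t=z_{t-1}z_t$ on $\{\pm1\}$. Take $Z_{-1}=1$, and let the other $Z_t$ be independent fair signs. Then $U=V(Z)$ consists of independent fair signs, and $X=Z$ is a causal solution with $X_{-2}=U_{-1}$. Thus time-invariance of $V$ alone is not enough for Theorem 3.1(i).

### 3.2 Time-varying sources

Example 3.4 anticipates a single bit. We now ask when a time-varying source can sustain a stationary solution that anticipates at all times.

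Let $\mathcal U\subset\mathbb R$ be a finite set with at least two points, let $(U_t)_{t\in\mathbb Z}$ be iid with full support in $\mathcal U$, and let $\beta>1$. The ***explosive autoregression*** $f(x,u)=\beta x-u$ has the stationary solution
$$X_t=\sum_{k\ge1}\beta^{-k}U_{t+k}.\tag{2}$$
Let $\mu_\beta$ be the law of $(X_t,U_t)_{t\in\mathbb Z_-}$. Since $X_t$ is correlated with $U_{t+1}$, Theorem 3.1(i) shows that $\mu_\beta$ is not causal for any stationary source.

Let $\delta_n$ be the minimum of $|\sum_{k=1}^n\beta^{-k}(u_k-u'_k)|$ over distinct $u,u'\in\mathcal U^n$. The pair $(\beta,\mathcal U)$ is ***exponentially separated*** if $\limsup_n\frac1n\log\delta_n>-\infty$. For fixed $\mathcal U$, this holds for all $\beta$ outside a set of Hausdorff dimension zero [8, Theorem 1.8].

**Theorem 3.5 (Entropy threshold theorem).**

*(i) If $(\beta,\mathcal U)$ is exponentially separated, then $\mu_\beta$ is causal for some source if and only if $H(U_0)>\log\beta$.*

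*(ii) If $\beta$ is a Pisot number and $\mathcal U\subset\mathbb Z$, then $\mu_\beta$ is not causal for any source.*

For fair coin flips with values in $\{0,1\}$, a source exists when $\beta=3/2$, since then $\delta_n\ge3^{-n}$. None exists when $\beta\ge2$, and none exists when $\beta$ is the golden ratio. The last case shows that the separation hypothesis cannot be dropped.

The inequality in part (i) is the one in the data-rate theorem for stabilizing a linear plant [12]. Here the controller has a further constraint, because its controls must have exactly the prescribed iid law. For coin flips in the supercritical case, the proof amounts to showing that the fat baker's transformation [1] is exact.

**Remark 3.6.** Borel filters are needed in Theorem 3.5. The measure $\mu_\beta$ is never causal for a continuous source.

We close with a necessary condition for uniqueness to survive every change of source. Remark 3.6 and the next proposition are proved in Appendix B.

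**Proposition 3.7.** *Suppose that $\mathcal X$ is compact and that $\Xi$ has a source. If the system has the stochastic echo state property for every source of $\Xi$, then the solution is the same for all sources, and each $X_t$ is almost surely a function of $U_{\le t}$.*

## 4. Proof of the entropy dichotomy theorem

Throughout this section, $\mathsf S=(V,\Theta)$ is stationary and $\theta$ is the common factor of $\Theta$. Section 4.1 shows that, at finite entropy, the remote hidden past does not help to predict the input. Section 4.2 builds the concealed communication described in the introduction.

### 4.1 Finite entropy

**Lemma 4.1.** *Let $Z\sim\Theta$ and $U=V(Z)$, and suppose $h(\Xi)<\infty$. Then, for every $m\ge1$,*
$$\lim_{n\to\infty}H(U_{[1,m]}\mid U_{\le0},Z_{\le-n})=H(U_{[1,m]}\mid U_{\le0})=m\,h(\Xi).$$

*Proof.* The numbers $a_k=H(U_1\mid U_{\le0},Z_{\le-k})$, $k\ge0$, are nondecreasing. Since $H(q(U_1)\mid U_{\le0})\le h_q$ for every $q$,
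$$a_k\le H(U_1\mid U_{\le0})\le h(\Xi).$$

Fix $q$ and put $Y=q(U)$. As $Z_{[1,n]}$ is independent of $Z_{\le0}$,
$$I(Y_{[1,n]};Z_{\le0})\le H(Y_{[1,n]}\mid Z_{[1,n]})\le\sum_{k=1}^nH(Y_k\mid Z_{[1,k]})=o(n).$$
The last step uses Fano's inequality and $\eta_j\to0$. Because $U_{\le0}$ is a function of $Z_{\le0}$, the chain rule and stationarity give
$$\sum_{k=0}^{n-1}a_k=H(U_{[1,n]}\mid Z_{\le0})\ge H(Y_{[1,n]}\mid Z_{\le0})\ge nh_q-o(n).$$
Thus $\lim_k a_k\ge h_q$ for every $q$, and so $\lim_k a_k=H(U_1\mid U_{\le0})=h(\Xi)$. By the chain rule, the two entropies in the statement are $a_n+\dots+a_{n+m-1}$ and $mH(U_1\mid U_{\le0})$. ∎

*Proof of Theorem 3.1(i).* One inclusion is Lemma 2.2. For the other, let $(X,Z)$ realize an $\mathsf S$-causal solution, and put $U=V(Z)$ and $(X^n,U)=\mathcal F^n(X,U)$. This pair has the law of $(X,U)$, and $X^n_{\le t}$ is a function of $(X_{\le t-n},U_{\le t})$. Therefore
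$$\begin{aligned}H(U_{(t,-1]}\mid U_{\le t},X_{\le t})&=H(U_{(t,-1]}\mid U_{\le t},X^n_{\le t})\\&\ge H(U_{(t,-1]}\mid U_{\le t},X_{\le t-n},Z_{\le t-n})\\&=H(U_{(t,-1]}\mid U_{\le t},Z_{\le t-n}).\end{aligned}$$
The last equality holds because $X_{\le t-n}$ is conditionally independent of $Z$ given $Z_{\le t-n}$. By Lemma 4.1, the right side tends to the finite number $H(U_{(t,-1]}\mid U_{\le t})$. Hence $I(U_{(t,-1]};X_{\le t}\mid U_{\le t})=0$. ∎

### 4.2 Infinite entropy

Assume now that $h(\Xi)=\infty$. The proof has three steps.

1. We hide a message in the input, without changing its law, so that the holder of a key can read it.
2. We iterate. The first message is a forecast of the input, and each later message is the key to the previous one. A state-space system can run all the decoders at once.
3. We add a coordinate that collapses the state to a point unless its forecasts are accurate.

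The first step uses Shannon's random coding argument [18]. Drawing the codewords from the distribution that has to be preserved is an idea from perfectly secure steganography [21].

**Lemma 4.2.** *Let $\mathcal A$ be a finite set and let $\epsilon>0$. There exist an integer $L\ge1$, a finitely valued Borel map $q$ on $\mathcal U$, a Polish-valued iid process $W$, a finitely valued causal factor $K$ of $W$, a map $\Delta$, and a Borel rule*
$$\tilde Z_t=S(Z_t,M_{\le t},W_{\le t})$$
*with the following properties. Whenever $Z\sim\Theta$, $M$ is an $\mathcal A$-valued process, and $W$ is independent of $(Z,M)$, we have for all $t$:*

*(a) $\tilde Z\sim\Theta$ and $\mathbb P(\tilde Z_t\ne Z_t)\le\epsilon$;*

*(b) $\mathbb P\big(\Delta(\tilde Y_{[t,t+L)},K_{[t,t+L)})\ne M_t\big)\le\epsilon$, where $\tilde Y=q(V(\tilde Z))$.*

*Proof.* Fix an integer $r\ge3/\epsilon$. Since $h(\Xi)=\infty$, we can choose $q$ with
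$$h_q>3+r^2\log|\mathcal A|.$$
Let $Q$ be the number of values of $q$, and put $\alpha=1/(2\log Q)$. For a large integer $N$, to be fixed at the end, put $J=r^2N$ and $L=J+N$.

*Encoding.* Let $W_t=(B_t,(\zeta^a_t)_{a\in\mathcal A^J})$ have independent components, where $B_t$ is Bernoulli with parameter $1/(rN)$ and $\zeta_t^a\sim\theta$. Put
$$Y^a=q(V(\zeta^a)),\qquad K_t=\big(B_t,(Y^a_t)_a\big).$$
Call $s$ a *marker* if $B_s=1$, and write $\pi_s=M_{(s-J,s]}\in\mathcal A^J$. If $(t-N,t]$ contains a marker and $s$ is the last one, set $\tilde Z_t=\zeta_t^{\pi_s}$. Otherwise set $\tilde Z_t=Z_t$.

The set of replaced times depends only on $B$. Given $(Z,M,B)$, the new entries are independent with law $\theta$. Hence $\tilde Z$ has law $\Theta$, even conditionally on $B$. A given time is replaced with probability at most $1/r$. This proves (a).

*Decoding.* The map $\Delta$ looks for the first marker $s\in[t,t+J)$. Call a word of length $N$ *rare* if $q(U)_{[0,N)}$ equals it with probability at most $e^{-N(h_q-1)}$. The decoder accepts $a\in\mathcal A^J$ if $Y^a_{[s,s+N)}$ is rare and differs from $\tilde Y_{[s,s+N)}$ in at most $\alpha N$ places. If exactly one $a$ is accepted, it returns the entry of $a$ that corresponds to the time $t\in(s-J,s]$. In all other cases it returns a fixed letter.

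Outside an event of probability at most $e^{-r}+1/r\le2/r$, the marker $s$ exists and $(s,s+N)$ contains no marker. Condition on such a realization of $B$. Then $\tilde Z$ and $\zeta^{\pi_s}$ both have law $\Theta$, and they agree on $[s,s+N)$. By (1), the expected number of disagreements between $\tilde Y$ and $Y^{\pi_s}$ on this interval is at most $2\sum_{j<N}\eta_j=o(N)$. The process $q(U)$ is ergodic. Markov's inequality and the Shannon–McMillan theorem therefore show that $\pi_s$ is accepted with probability $1-o(1)$.

Suppose that both $\pi_s$ and some $a\ne\pi_s$ are accepted. Then $Y^a_{[s,s+N)}$ is a rare word within Hamming distance $2\alpha N$ of $Y^{\pi_s}_{[s,s+N)}$. This ball contains at most $2^NQ^{2\alpha N}\le e^{2N}$ words. Given $M$, the processes $Y^a$ and $Y^{\pi_s}$ are independent copies of $q(U)$. The event in question thus has probability at most
$$|\mathcal A|^{r^2N}e^{2N}e^{-N(h_q-1)}=o(1).$$
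These bounds do not depend on $t$, on the realization of $B$, or on the law of $(Z,M)$. For large $N$, the total error is at most $3/r\le\epsilon$. ∎

The second step produces a system that forecasts its own input.

**Lemma 4.3.** *Let $\psi\colon\mathcal U\to[0,1]$ be continuous, let $D\ge1$ be an integer, and let $\epsilon_0>0$. There exist a compact metric space $\mathcal X_0$, continuous maps $f_0\colon\mathcal X_0\times\mathcal U\to\mathcal X_0$ and $p\colon\mathcal X_0\to[0,1]$, a Polish-valued iid process $Z'$, and causal factors $U\sim\Xi$ and $R$ of $Z'$ such that*
$$R_t=f_0(R_{t-1},U_t)\ \text{ a.s.},\qquad \mathbb E|p(R_t)-\psi(U_{t+D})|\le5\epsilon_0.$$

*Proof. The successive messages.* Choose a finitely valued Borel map $q_0\colon\mathcal U\to[0,1]$ with $|q_0-\psi|\le\epsilon_0$. Let $Z^0\sim\Theta$, and put $L_0=1$ and $K^0_t=q_0(V(Z^0)_{t+D})$.

At stage $i\ge1$, choose $\epsilon_i>0$ so small that two conditions hold:

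- $\epsilon_i\le\epsilon_{i-1}/(2L_{i-1})$;
- any two processes $Z,\tilde Z$ with law $\Theta$ and $\sup_t\mathbb P(Z_t\ne\tilde Z_t)\le2\epsilon_i$ satisfy $\mathbb P\big(q_{i-1}(V(Z)_t)\ne q_{i-1}(V(\tilde Z)_t)\big)\le\epsilon_{i-1}/L_{i-1}$.

The second condition can be met by (1). Apply Lemma 4.2 to $\epsilon_i$ and the alphabet of $K^{i-1}$. This gives $L_i,q_i,W^i,K^i,\Delta_i$, where we take $W^i$ independent of everything constructed before. Let $Z^i$ result from applying the rule to $Z^{i-1}$ and the message $M_t=K^{i-1}_{t+L_i}$. Property (b), used at time $t-L_i$, reads
$$\mathbb P\Big(\Delta_i\big(q_i(V(Z^i))_{[t-L_i,t)},K^i_{[t-L_i,t)}\big)\ne K^{i-1}_t\Big)\le\epsilon_i.\tag{3}$$

We have $\sum_{j>i}\epsilon_j\le2\epsilon_{i+1}$. By the Borel–Cantelli lemma, $Z^i_t$ is almost surely eventually constant in $i$. The limit $Z^\infty$ has law $\Theta$ and satisfies $\mathbb P(Z^\infty_t\ne Z^i_t)\le2\epsilon_{i+1}$. Put $U=V(Z^\infty)$. By the choice of $\epsilon_{i+1}$,
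$$\mathbb P\big(q_i(U_t)\ne q_i(V(Z^i)_t)\big)\le\epsilon_i/L_i,\qquad i\ge0.\tag{4}$$

*An exact recursion.* Regard all the finite alphabets as subsets of $[0,1]$, and extend each $\Delta_i$ to a continuous map $[0,1]^{2L_i}\to[0,1]$. By the theorems of Lusin and Tietze, there are continuous maps $\varphi_i\colon\mathcal U\to[0,1]$ with $\mathbb P(\varphi_i(U_t)\ne q_i(U_t))\le\epsilon_i/L_i$. For a $[0,1]$-valued process $A$, define
$$(\Gamma_iA)_t=\Delta_i\big(\varphi_i(U)_{[t-L_i,t)},A_{[t-L_i,t)}\big).$$
By (3) and (4), $\mathbb P((\Gamma_iK^i)_t\ne K^{i-1}_t)\le3\epsilon_i$.

Put $K^{i,i}=K^i$, and $K^{i,n}=\Gamma_{i+1}\cdots\Gamma_nK^n$ for $n>i$. One entry of $\Gamma_{i+1}\cdots\Gamma_{n-1}A$ depends on a deterministic set of at most $L_{i+1}\cdots L_{n-1}$ entries of $A$. Hence
$$\mathbb P(K^{i,n}_t\ne K^{i,n-1}_t)\le3\epsilon_nL_1\cdots L_{n-1}\le3\epsilon_02^{-n}.$$
So $K_t^{i,n}$ is almost surely eventually constant in $n$. Call its limit $\hat K^i_t$. Then
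$$\hat K^{i-1}=\Gamma_i\hat K^i\quad(i\ge1),\qquad\mathbb P(\hat K^0_t\ne K^0_t)\le3\epsilon_0.\tag{5}$$
Combining this with (4) for $i=0$ and with $|q_0-\psi|\le\epsilon_0$ gives $\mathbb E|\hat K^0_t-\psi(U_{t+D})|\le5\epsilon_0$.

*The new hidden inputs.* The process
$$Z'_t=\big(Z^0_{t+D+L_1},\,W^1_{t+L_2},\,W^2_{t+L_3},\dots\big)$$
is iid, since its components are shifts of independent iid processes. The processes $Z^0$, $W^i$, and $(K^{i-1}_{t+L_i})_t$ are causal factors of $Z'$. By induction, so is every $Z^i$. It follows that $Z^\infty$, $U$, and every $\hat K^i$ are causal factors of $Z'$.

*The system.* Let $\mathcal X_0$ be the product of copies of $[0,1]^2$ indexed by $i\ge1$ and $j\ge0$, and put
$$R_t=\big(\varphi_i(U_{t-j}),\hat K^{i-1}_{t-j}\big)_{i\ge1,\,j\ge0}.$$
The map $f_0$ shifts the index $j$. It fills the position $(i,0)$ with $\varphi_i(u)$ and with the value of $\Delta_i$ on the stored entries, as prescribed by (5). Each coordinate of $f_0$ is a continuous function of $u$ and of finitely many state coordinates. Finally, let $p$ be the coordinate that holds $\hat K^0_t$. ∎

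It remains to turn the ability to forecast into a difference in the number of solutions.

*Proof of Theorem 3.1(ii).* Let $Z\sim\Theta$, and choose a continuous $\psi\colon\mathcal U\to[0,1]$ for which $\psi(V(Z)_0)$ is not almost surely constant. Put
$$m_t=\mathbb E[\psi(V(Z)_t)\mid Z_{\le t-D}],\qquad e_t=\psi(V(Z)_t)-m_t.$$
By Kolmogorov's zero–one law, $\mathbb Ee_0^2$ tends to the variance of $\psi(V(Z)_0)$ as $D\to\infty$. Fix $D$ such that $c:=\frac12\mathbb Ee_0^2>0$. Apply Lemma 4.3 with $5\epsilon_0<c$, and let $\mathsf S'$ be the stationary source that it provides.

Add a delay line to the system. On $\mathcal X_1=\mathcal X_0\times[0,1]^D$, write $w=(x,y_1,\dots,y_D)$ and define
$$f_1(w,u)=\big(f_0(x,u),\,p(f_0(x,u)),\,y_1,\dots,y_{D-1}\big),\qquad\gamma(w,u)=c-(y_D-\psi(u))^2.$$
Thus $\gamma$ scores the forecast made $D$ steps earlier. Let $\mathcal X$ be the cone obtained from $\mathcal X_1\times[0,1]$ by collapsing $\mathcal X_1\times\{0\}$ to a point $o$. It is compact and metrizable. Call $r$ the *height* of the point $[w,r]$, and set
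$$f([w,r],u)=\big[f_1(w,u),\ \min\{1,re^{\gamma(w,u)}\}\big].$$
This map is well defined and continuous, including at $o$, because $\gamma\le c$. The constant state $o$ is a solution, and it is causal for every source.

*A second solution for $\mathsf S'$.* Take $R$ and $U$ from Lemma 4.3. Put $w_t=(R_t,p(R_t),\dots,p(R_{t-D+1}))$ and $\gamma_t=\gamma(w_{t-1},U_t)$. Then $\mathbb E\gamma_t\ge c-5\epsilon_0>0$. As in Loynes' construction [10], let
$$r_t=\inf_{n\ge0}\exp\Big(\sum_{s=t-n+1}^t\gamma_s\Big).$$
We have $r_t=\min\{1,r_{t-1}e^{\gamma_t}\}$, and the ergodic theorem gives $r_t>0$ almost surely. So $[w_t,r_t]$ is a stationary pathwise solution different from $o$. It is a causal factor of $Z'$ and is therefore $\mathsf S'$-causal.

*Uniqueness for $\mathsf S$.* Let $(X,Z)$ realize an $\mathsf S$-causal solution. Put $U=V(Z)$ and $\mathcal H_s=\sigma(X_{\le s},Z_{\le s})$. Fix $t$ and run the recursion for $n$ steps from $X_{t-n}$, using a fixed representative if $X_{t-n}=o$. The final state has the law of $X_t$. Its height is at most
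$$\exp\Big(cn-\sum_{s=t-n+D}^t(P_s-\psi(U_s))^2\Big),$$
where the forecasts $P_s\in[0,1]$ in this range are $\mathcal H_{s-D}$-measurable.

Causality gives $\mathbb E[e_s\mid\mathcal H_{s-D}]=0$, and
$$(P_s-\psi(U_s))^2\ge e_s^2-2e_s(P_s-m_s).$$
The terms $e_s(P_s-m_s)$ are bounded by $1$, and any two of them at distance at least $D$ are orthogonal. Their sum is therefore $O(\sqrt{nD})$ in $L^2$. By the ergodic theorem, $\frac1n\sum_se_s^2\to2c$. The exponent is thus at most $-cn+o(n)$ in probability. Hence $X_t$ has height zero almost surely, that is, $X_t=o$.

The assertion about continuity is proved in Appendix A. ∎

## 5. Proof of the entropy threshold theorem

We first reduce causality for some source to a statement about the tail $\sigma$-algebra
$$\mathcal T=\bigcap_t\sigma(X_{\le t},U_{\le t}).$$
We then study $\mathcal T$ for the process (2), using the dimension theory of random self-similar measures.

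### 5.1 Causality and the remote past

Part (ii) of the next lemma is a form of Vershik's lacunary isomorphism theorem [20]; see also [5]. We include the short proof.

**Lemma 5.1.** *Let $\mu$ be the law of $(X_t,U_t)_{t\in\mathbb Z_-}$.*

*(i) If $\mu$ is causal for some source, then $\mathcal T$ is independent of $U_{\le-1}$.*

*(ii) If $\mathcal T$ is trivial, then $\mu$ is causal for some source.*

*Proof.* (i) The tail is independent of $Z_{>t}$ for every $t$, and hence of $Z$.

(ii) Let $R_t$ be a $[0,1]$-valued variable that generates $\sigma(X_{\le t},U_{\le t})$, and let $Q_t$ be its quantile function. For $s<t$, apply the randomized probability transform to $R_t$ conditionally on $R_s$. With one auxiliary uniform variable, this gives a uniform variable $\zeta_{t,s}$, independent of $R_s$, such that $R_t$ is its own conditional quantile at level $\zeta_{t,s}$. By reverse martingale convergence,
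$$\mathbb E|R_t-Q_t(\zeta_{t,s})|=\int_0^1\mathbb E\big|\mathbb P(R_t\le y\mid R_s)-\mathbb P(R_t\le y)\big|\,dy\longrightarrow0\qquad(s\to-\infty).\tag{6}$$

We choose times $-1=t_0>t_1>\cdots$ and put $\zeta_k=\zeta_{t_k,t_{k+1}}$, with a fresh auxiliary variable for each $k$. The variable $\zeta_k$ is independent of $(R_{t_{k+1}},\zeta_{k+1},\zeta_{k+2},\dots)$. In particular, the $\zeta_k$ are independent.

Once $t_0,\dots,t_k$ are fixed, there are bounded Borel maps with
$$R_{t_j}=\Phi_{j,k}(\zeta_j,\dots,\zeta_{k-1},R_{t_k}),\qquad j\le k.$$
Replacing $R_{t_k}$ by $Q_{t_k}(\zeta_k)$ does not change the joint law of the arguments. By (6) and Lusin's theorem, we can choose $t_{k+1}$ so that this replacement changes each $\Phi_{j,k}$, $j\le k$, by at most $2^{-k}$ in $L^1$. Then $R_{t_j}$ is almost surely a function of $(\zeta_k)_{k\ge j}$.

Set $Z_{t_{k+1}}=\zeta_k$, and $Z_t=0$ at all other times. For $t\in(t_{j+1},t_j]$, the pair $(X_t,U_t)$ is a function of $R_{t_j}$, and hence almost surely a Borel function of $Z_{\le t}$. This defines a source for which $\mu$ is causal. ∎

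### 5.2 Entropy at small scales

From now on, $X$ is given by (2), and we write $h=H(U_0)$, $\chi=\log\beta$, and $\Pi_n=\lfloor\beta^nX_0\rfloor$. We use the following special case of the extension of Hochman's theorem [8] by Saglietti, Shmerkin, and Solomyak.

**Theorem 5.2 ([17, Theorems 1.2 and 1.3]).** *Fix $\lambda\in(0,1)$ and finitely many finite families of maps $x\mapsto\lambda x+b$, each with a positive probability vector. Suppose that some family has at least two members. Select families by a fully supported iid sequence $\omega$. Let $\nu_\omega$ be the law of $\sum_{j\ge1}\lambda^{j-1}b_j$, where the $b_j$ are drawn independently from the selected families. Let $s$ be the mean entropy of the probability vectors divided by $\log(1/\lambda)$.*

*Then $\nu_\omega$ is almost surely exact dimensional, with a nonrandom dimension $d\le\min\{1,s\}$. If this inequality is strict, then $\frac1m\log\delta_m(\omega)\to-\infty$ in probability. Here $\delta_m(\omega)$ is the least distance between the $m$-th partial sums for two different choices of maps, and it is zero if there is only one choice.*

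**Lemma 5.3.** *Suppose that $(\beta,\mathcal U)$ is exponentially separated. Let $g$ be any map on $\mathcal U^\ell$. Put $G_j=g(U_{((j-1)\ell,j\ell]})$ for $j\ge1$, and $a=H(G_1)/\ell$. Then*
$$H(\Pi_n\mid G)=n\min\{\chi,h-a\}+o(n).$$

*Proof.* If $g$ is injective, then $a=h$ and $H(\Pi_n\mid G)=0$. Otherwise, the conditional law of $X_0$ given $G$ is as in Theorem 5.2. We have $\lambda=\beta^{-\ell}$, the families are indexed by the level sets of $g$, and $s=(h-a)/\chi$.

With probability tending to one, $\delta_m(G)\ge\delta_{m\ell}$. The sequence $\delta_n$ is nonincreasing, so exponential separation also holds along the multiples of $\ell$. Hence $d=\min\{1,s\}$. For a compactly supported exact dimensional measure, the entropy dimension equals the dimension. Bounded convergence completes the proof. ∎

The next lemma says that the digits of $X_0$ beyond scale $\beta^{-n}$ carry little further information about the first $n$ inputs.

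**Lemma 5.4.** *We have $H(U_{[1,n]}\mid X_0)=nH(U_1\mid X_0)$ and $I(U_{[1,n]};X_0\mid\Pi_n)=o(n)$.*

*Proof.* Given $U_{[1,k]}$, the variables $X_0$ and $X_k$ determine each other. Moreover, $(X_k,U_{k+1})$ is independent of $U_{[1,k]}$. The chain rule gives the first identity.

Fix $\epsilon>0$. Mix the conditional law of $U_1$ given $X_0$ with a small multiple of the uniform law, and apply Lusin's theorem. This gives a positive probability kernel $\rho(u\mid x)$, continuous in $x$, with
$$-\mathbb E\log\rho(U_1\mid X_0)\le H(U_1\mid X_0)+\epsilon.$$
There is a function $\hat X_k$ of $(\Pi_n,U_{[1,k]})$ with $|\hat X_k-X_k|\le\beta^{k-n}$. When $n-k$ is large, Gibbs' inequality and uniform continuity on bounded sets give
$$H(U_{k+1}\mid\Pi_n,U_{[1,k]})\le-\mathbb E\log\rho(U_{k+1}\mid\hat X_k)\le H(U_1\mid X_0)+2\epsilon.$$
Summing over $k<n$ and letting $\epsilon\to0$ yields $H(U_{[1,n]}\mid\Pi_n)\le nH(U_1\mid X_0)+o(n)$. ∎

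### 5.3 The tail of the explosive autoregression

*Proof of Theorem 3.5.* We treat the two cases of part (i), and then part (ii).

*The case $h\le\chi$.* Lemma 5.3 with constant $g$ gives $H(\Pi_n)=nh+o(n)$. The word $U_{[1,n]}$ determines $\Pi_n$ up to boundedly many possibilities. Hence $H(U_{[1,n]}\mid\Pi_n)=o(n)$, and Lemma 5.4 gives $H(U_1\mid X_0)=0$.

Thus $X_t$ determines $U_{t+1}$, then $X_{t+1}$, and so on. The nonconstant variable $U_{-1}$ is therefore $\mathcal T$-measurable. By Lemma 5.1(i), no source exists.

*The case $h>\chi$.* By Lemma 5.1(ii), it suffices to show that $\mathcal T$ is trivial. Let $A\in\mathcal T$, and let $(E_t)_{t\in\mathbb Z}$ be the stationary process formed by the time shifts of $\mathbf 1_A$. The tail is shift-invariant and is contained in $\sigma(X_{\le0},U_{\le0})=\sigma(X_0,U_{\le0})$. So every $E_t$ is a function of $(X_0,U_{\le0})$.

Fix $\epsilon\in(0,h-\chi)$. Approximate $E_t$ in probability by a $\{0,1\}$-valued function of $U_{[t-r,t+r]}$, and take $\ell$ much larger than $r$. Let $G_j$ list those approximations whose windows lie in $((j-1)\ell,j\ell]$. By Fano's inequality, we can arrange that
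$$H(G_1\mid E_{[1,\ell]})\le\epsilon\ell,\qquad H(E_{[1,\ell]}\mid G_1)\le\epsilon\ell.\tag{7}$$

Put $a=H(G_1)/\ell$ and $n=m\ell$. The pair $(G,X_0)$ is independent of $U_{\le0}$, so
$$H(G_{[1,m]}\mid X_0)=H(G_{[1,m]}\mid X_0,U_{\le0})\le\epsilon n.$$
The $G_j$ are iid, and $H(\Pi_n)\le n\chi+O(1)$. Applying Lemma 5.4 and then Lemma 5.3, we obtain
$$\begin{aligned}(a-\epsilon)n&\le I(G_{[1,m]};X_0)\le I(G_{[1,m]};\Pi_n)+o(n)\\&\le H(\Pi_n)-H(\Pi_n\mid G)+o(n)\\&\le n\max\{0,\ a-(h-\chi)\}+o(n).\end{aligned}$$
Since $\epsilon<h-\chi$, this forces $a\le\epsilon$. By (7), the entropy rate of $E$ is at most $2\epsilon$. As $\epsilon$ was arbitrary, this rate is zero. Every nontrivial factor of an iid process has positive entropy [16]. Hence $\mathbb P(A)\in\{0,1\}$.

*The Pisot case.* The distance from $\beta^k$ to $\mathbb Z$ decays exponentially as $k\to\infty$. So the two-sided series
$$\Lambda_m=\sum_{k\in\mathbb Z}\beta^{m-k}U_k$$
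converges in $\mathbb R/\mathbb Z$. This device goes back to Erdős [6] and to Sidorov and Vershik [19]. The law of $\Lambda_m$ does not depend on $m$. It is not a point mass, since the terms are independent and not all constant modulo one.

For every $t$,
$$\Lambda_m=\beta^{m-t}X_t+\sum_{k\le t}\beta^{m-k}U_k\pmod 1.$$
Thus $\Lambda_m$ is $\mathcal T$-measurable. Taking $t=-1$ shows that it lies within $O(\beta^m)$ of a function of $U_{\le-1}$. If a source existed, then $\Lambda_m$ would be independent of $U_{\le-1}$ by Lemma 5.1(i). Its law would then be carried by an arc of length $O(\beta^m)$. Letting $m\to-\infty$ gives a contradiction. ∎

## 6. Conclusion

The stochastic echo state property is formulated with variables that cannot be observed, and entropy decides whether this matters. At finite entropy, all stationary sources give the same causal solutions, and these can be described through the observed input alone. At infinite entropy, the source is part of the specification of the model, and Example 3.3 shows that strong contraction in mean does not change this. For time-varying sources and separated explosive autoregressions, the relevant comparison is between the entropy of the input and the expansion of the system.

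Three questions remain open. The second source in Theorem 3.1(ii) is in general only Borel, and we do not know whether it can be chosen continuous whenever the first one is. We also do not know whether the state space there can always be finite-dimensional. Finally, Theorem 3.5 does not cover every parameter. In particular, it leaves out Salem numbers with exact overlaps.

## Appendix A. Continuous sources for independent inputs

We prove the last assertion of Theorem 3.1(ii). Here $\mathcal Z=\mathcal U$, the filter $V$ is the identity, and $\theta$ has infinite entropy.

Partition $\mathcal U$ into Borel sets $C_1,C_2,\dots$ of positive mass such that each $\theta_i=\theta(\,\cdot\mid C_i)$ has infinite entropy. If $\theta$ has a nonatomic part, it suffices to split that part. Otherwise, split the divergent entropy series into infinitely many divergent subseries.

At stage $i$ of Lemma 4.3, we change the proof of Lemma 4.2 in three places.

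- The variables $\zeta^a_t$ have law $\theta_i$, and a replacement is made only if, in addition, $Z_t\in C_i$.
- The map $q$ is chosen so that $C_i$ is a union of its level sets and the entropy $h'$ of $q_*\theta_i$ satisfies $(h'-1)\theta(C_i)/2>r^2\log|\mathcal A|$.
- The decoder reads from $\tilde Y$ the set $T$ of times in $[s,s+N)$ at which $\tilde Z$ lies in $C_i$. It accepts $a$ if $Y^a_T=\tilde Y_T$ and this word has probability at most $e^{-|T|(h'-1)}$ under $(q_*\theta_i)^{\otimes T}$.

Property (a) still holds, because entries in $C_i$ are replaced by independent samples from $\theta_i$. For (b), condition on the same good realizations of $B$ as before. Both $T$ and $\pi_s$ are functions of $(Z,M,B)$, so they are independent of the $\zeta^a$. By the law of large numbers, with probability $1-o(1)$ we have $|T|\ge N\theta(C_i)/2$ and $\pi_s$ is accepted. Given such a $T$, a wrong word is accepted with probability at most $|\mathcal A|^{r^2N}e^{-|T|(h'-1)}=o(1)$. So (b) holds, and the rest of Section 4.2 applies unchanged.

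No stage moves an entry to another cell. If $Z^0_t\in C_i$, then $U_t$ is therefore either $Z^0_t$ or one of the variables $\zeta^a_t$ of stage $i$. The selection is determined by $i$ and by finitely many entries of $B^i$ and $K^{i-1}$. Each of these discrete variables is a function of a single entry of $Z'_{\le t}$. Append them to those entries as extra coordinates with the discrete topology. The hidden inputs remain iid and Polish-valued. The selection rule defines the filter on the whole product space, and each coordinate of that filter is locally a coordinate projection. Hence the filter is continuous. ∎

## Appendix B. Remaining proofs

*Proof of Remark 3.6.* Suppose that $\mu_\beta$ is causal for a continuous source, and let $u^*=\max\mathcal U$. Let $O_t$ be the union of the open sets that depend only on coordinates after $t$ and on which $V(\cdot)_{-1}$ is constant. Since $\mathcal U$ is finite and $V$ is continuous, $O_t$ increases to the whole space as $t\to-\infty$. By causality, almost surely
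$$\big|\mathbb P(U_{-1}=u^*\mid X_{\le t},Z_{\le t})-\mathbb P(U_{-1}=u^*)\big|\le1-\Theta(O_t),$$
and the right side tends to zero. But for every $t\le-2$, the state $X_t$ is with positive probability so close to its maximum $u^*/(\beta-1)$ that (2) forces $U_{-1}=u^*$. This contradicts $\mathbb P(U_{-1}=u^*)<1$. ∎

*Proof of Proposition 3.7.* We first obtain a non-anticipative solution. Hold the state at a fixed point of $\mathcal X$ up to time $-n$, and follow the recursion afterwards. The resulting laws are tight. Any weak limit point $\mu$ is a pathwise solution, by continuity of $f$. The approximating laws satisfy
$$\mathbb E\big[g(X_{\le t})\big(\phi(U)-\mathbb E[\phi(U)\mid U_{\le t}]\big)\big]=0$$
for continuous $g$ and bounded Borel $\phi$. These identities pass to the limit, because the law of $U$ is fixed and bounded continuous functions are dense in $L^1(\Xi)$. So $\mu$ is non-anticipative. By Lemma 2.2, it is the unique causal solution for every source.

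Next, realize $\mu$ with some source, and let $A\in\mathcal T$ have positive probability. This event is independent of $Z$ and belongs to $\sigma(X_{\le t},Z_{\le t})$ for every $t$. Conditioning on it therefore preserves the law of $Z$, causality, and the recursion. Uniqueness gives $\mu(\,\cdot\mid A)=\mu$. Thus $\mathcal T$ is trivial.

Suppose that $X$ is not a function of $U$. Then $k=\mathbf 1_B(X)-\mathbb P(X\in B\mid U)$ is nonzero for some Borel set $B$. The measure $(1+k)\mu$ is a pathwise solution for $\Xi$ that differs from $\mu$. Its tail is trivial by absolute continuity. By Lemma 5.1(ii), it is causal for some source, which contradicts uniqueness for that source. So $X$ is a function of $U$, and non-anticipativity makes each $X_t$ a function of $U_{\le t}$. ∎
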